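\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{^{\sf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hth}{\widehat\theta}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}
\allowdisplaybreaks

\title{The Price of Reusable Weights and Imputations in Doubly Robust Transfer Learning with an Unknown Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

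\begin{document}
\maketitle

\begin{abstract}
\noindent Doubly robust transfer regression withstands one wrong semi-non-parametric nuisance model by recalibrating its weights and imputations for each coefficient. We ask whether one fit can serve every estimand instead. We study the target means $\E_0\{a(X)Y\}$, $|a|\le1$, with a bounded outcome and a bounded density ratio. A rule is called \emph{reusable} if it is linear in $a$; its dependence on the data is unrestricted. One of the two nuisance functions follows a generalized partially linear model with an analytic link, whose nonparametric part is $s$-H\"older in $d$ features, $s>d/2$. The other is arbitrary. If the features are known, a reusable rule attains the rate $n^{-1/2}$. If they are unknown linear combinations of a fixed number $p$ of covariates, each estimand can still be estimated at this rate. Reusable rules, however, attain it when $s>p/2$ and cannot attain it when $s<p/2$. For $p\ge2s+d$ their minimax rate is $n^{-2s/(4s+d)}$ up to logarithmic factors, which is the rate of nonparametric signal detection. The lower bound holds even if the target covariate law and the identity of the correct model are known. In these models, a learned dimension reduction lowers the smoothness threshold for root-$n$ estimation only if the fit is allowed to depend on the estimand.
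\end{abstract}

\section{Introduction}

\subsection{Background}

Labels are often collected in one population and needed in another. The usual correction for covariate shift combines importance weights with imputed outcomes. One would like to fit these once and use them in every later analysis, as is done with survey weights. A phenotyped health record cohort, for example, is used for many regressions, subgroups and risk scores, most of them not yet chosen when the cohort is prepared.

\citet{liu2020} proposed to model each nuisance function as generalized partially linear, with a nonparametric part in a few features $Z$. Their estimator, ATReL, remains $n^{1/2}$-consistent when one of the two models is wrong. It achieves this through calibration equations that involve the coefficient being estimated, so every coefficient has its own weights and imputations. They take $Z$ as given and name its data-driven choice as a problem for future work.

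We show that these two matters are linked. When $Z$ is given, the parametric rate does not require calibration to the estimand. When $Z$ must be learned from enough covariates, it does, and we determine the rate that remains without it.

\subsection{Problem statement}

We observe $n$ independent source pairs $(X_i,Y_i)$ with $X_i\sim P_1$, and independently $N\ge n$ unlabeled target points $X_j^0\sim P_0$. The covariates lie in $[-1,1]^p$, and the populations share the regression function $\mu(x)=\E(Y\mid X=x)$. Write $w=dP_0/dP_1$. For a measurable function $a$ with $|a|\le1$, the estimand is
\[
\theta(a)=\E_0\{a(X)Y\}=\int a\mu\,dP_0 .
\]
The outcome enters the transfer regression equation $\E_0[A\{Y-g(A\T\beta)\}]=0$ only through such quantities. For a linear working model with one regressor $A=a(X)\in\{-1,1\}$, the coefficient is exactly $\theta(a)$.

A \emph{rule} assigns a possibly randomized statistic $\hth(a)$ to each bounded $a$. We call it \emph{reusable} if $a\mapsto\hth(a)$ is linear for every realization of the data and the randomization. Weighting, imputation and their augmented combination are reusable whenever the nuisance fits do not depend on $a$, whatever learner produced them. So are averages over a synthetic data set, plug-ins from an estimated signed measure, and posterior means under a prior that does not depend on $a$. ATReL and targeted learning \citep{vdlrubin2006} refit for each estimand and are in general not reusable.

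For a model $\cP$, we study
\begin{equation}\label{eq:risk}
\mathcal R_n=\inf_{\hth\ \mathrm{reusable}}\ \sup_{P\in\cP}\ \sup_{|a|\le1}\ \E\,|\hth(a)-\theta(a)| .
\end{equation}
Here $\cP$ is the union of the two semi-non-parametric models: either $\log w$ or $g^{-1}(\mu)$ is the sum of a parametric term and an $s$-H\"older function of $Z\in\R^d$.

\begin{remark}
The supremum over $a$ in \eqref{eq:risk} is outside the expectation. Each estimand is fixed in advance and judged separately, so there is no multiplicity cost. Without covariate shift, the sample mean of $a(X)Y$ is a reusable rule with risk at most $n^{-1/2}$.
\end{remark}

\subsection{Literature review and our contribution}

One line of work obtains root-$n$ estimates with one wrong or unlearnable nuisance function by adapting the fit to the estimand. It includes calibrated sparse estimation \citep{tan2020,smucler2019}, minimax balancing \citep{hirshberg2021} and \citet{liu2020}. Recently, \citet{gu2026a} and \citet{gu2026b} showed that adversarial balancing can remove the first-order stochastic error of a general black-box learner. \citet{bonvini2024} and \citet{vdl2024} obtain doubly robust inference by corrections or calibration along fitted nuisance values, under conditions on the regressions that those values induce.

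A second line seeks one fit for many estimands. Examples are sieve weights \citep{hirano2003,chan2016}, the undersmoothed highly adaptive lasso \citep{vdl2023} and kernel debiased plug-in estimation \citep{cho2024}. These results impose regularity as a function of all the covariates, or assume a negligible second-order remainder. \citet{kim2022} fit one predictor for a prescribed class of shifts.

The closest impossibility results concern the plug-in property of \citet{bickel2003}. They and \citet{ritov2014} show that one estimate may be unable to be both rate-optimal for a function and root-$n$ accurate for all its linear functionals. \citet{ritov2014} also show that Bayes rules fail for some functional. In their white noise example, the raw observation still gives a linear rule that is root-$n$ accurate for each functional. We ask for no accuracy of the nuisance fits and exclude \emph{every} linear rule. Our bounds also differ from those for linear smoothers, since a reusable rule may be arbitrarily nonlinear in the data.

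Assume $s>d/2$, a bounded outcome, a bounded density ratio and an analytic link. We obtain the following minimax rates, where a star means up to a power of $\log n$.
\begin{center}
\begin{tabular}{lcc}
\hline
Knowledge of $Z$ & Unrestricted rules & Reusable rules\\
\hline
Known, or in a fixed finite list & $n^{-1/2}$ & $n^{-1/2}$\\
Unknown linear index, fixed $p<2s$ & $n^{-1/2}$ & $n^{-1/2}$\\
Unknown linear index, fixed $p\ge2s+d$ & $n^{-1/2}$ & $n^{-2s/(4s+d)}\ (*)$\\
Unknown subset, $\binom pd\ge n$, $p\le n^{O(1)}$ & $n^{-1/2}\ (*)$ & $n^{-2s/(4s+d)}\ (*)$\\
\hline
\end{tabular}
\end{center}
For $2s<p<2s+d$ we prove the lower bound $n^{-2s/(2s+p)}$, which is again slower than $n^{-1/2}$. In that range we match it, up to logarithms, only when the source covariate law is known.

The gap appears in very small models. For a Lipschitz function of one unknown index of three covariates, each estimand is estimable at rate $n^{-1/2}$, whereas the optimal exponent for reusable rules is $2/5$. To our knowledge, this separation and the rate for reusable rules are new. The unrestricted rate serves as a benchmark and is in the spirit of the first line of work.

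The proofs borrow several tools. The lower bound combines random bump priors \citep{ingster2003} with the fine random signs of \citet{robins1997} and \citet{robins2009}. The additional step uses linearity to turn any accurate rule into a short weight vector that cannot align with an undetectable index. It is related in spirit to bias--variance lower bounds \citep{derumigny2023}. The upper bound uses separate folds for the two nuisance fits \citep{newey2018}, least squares density ratio fitting \citep{kanamori2009}, averaged stochastic approximation \citep{bach2013} and median tournaments \citep{lugosi2020}.

\subsection{Outline of the paper}

Section~\ref{sec:method} constructs the reusable estimator. Section~\ref{sec:theory} states the lower and upper bounds, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Method}\label{sec:method}

Pair the $i$th source observation with $X_i^0$, and split the $n$ resulting triples into five folds of size $m=\lfloor n/5\rfloor$. We write $|\cdot|$ for the Euclidean norm. Except in Appendix~\ref{app:lower}, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P_1)$.

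\subsection{General form of the reusable estimator}

Given independent fits $\widehat w$ and $\widehat\mu$, we use the fifth fold to compute
\begin{equation}\label{eq:rule}
\hth(a)=\frac1m\sum_i\Big[a(X_i)\widehat w(X_i)\{Y_i-\widehat\mu(X_i)\}+a(X_i^0)\widehat\mu(X_i^0)\Big].
\end{equation}
Its conditional bias is
\begin{equation}\label{eq:bias}
\E\{\hth(a)\mid\widehat w,\widehat\mu\}-\theta(a)=-\langle a(\widehat w-w),\widehat\mu-\mu\rangle .
\end{equation}
If only the weight model is correct, $a(\widehat\mu-\mu)$ is an essentially arbitrary function independent of $\widehat w$. We therefore need the error of the correct fit to be small against each fixed test function. This calls for a small bias, and it tolerates a large pointwise variance.

\subsection{Fitting the semi-non-parametric nuisance models}

Each nuisance function $\eta\in\{w,\mu\}$ satisfies $\langle\eta,f\rangle=\E\{Wf(\widetilde X)\}$ for all bounded $f$, where
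\[
(W,\widetilde X)=(1,X^0)\ \text{ for }\eta=w,\qquad (W,\widetilde X)=(Y,X)\ \text{ for }\eta=\mu .
\]
A \emph{feature map} is a measurable map $\Phi$ into a Euclidean space with $|\Phi(x)|\le1$ for all $x$. Lemma~\ref{lem:features} constructs suitable ones. For a step size $\kappa\le1/4$, put $u_0=0$ and make one pass through a fold:
\begin{equation}\label{eq:sgd}
u_t=u_{t-1}+\kappa\big[W_t\Phi(\widetilde X_t)-\{u_{t-1}\T\Phi(X_t)\}\Phi(X_t)\big],\qquad
\widehat u=\frac1m\sum_{t=1}^mu_t,\qquad\widehat\eta=\widehat u\T\Phi .
\end{equation}
The quantity $\lambda=1/(m\kappa)$ acts as a ridge parameter. The mean of $u_t$ follows the population recursion exactly. This avoids the bias caused by inverting a sample Gram matrix and requires no condition on $P_1$.

\subsection{Estimation procedure when $Z$ is unknown}\label{sec:select}

Let $\cL$ be a finite library of feature maps of dimension at most $k$, one for each candidate $Z$. Ordinary cross-validation measures squared bias plus variance. We need to compare biases, so we multiply the errors of two independent fits.

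Split a fold into $K$ blocks, where $K$ is the least odd integer above $25\log(n|\cL|)$. Split each block into three parts of size $m'=\lfloor m/(3K)\rfloor$. Set $\lambda=C_1\sqrt k/m'$ for a large constant $C_1\ge4$. In each block and for each $\Phi\in\cL$, run \eqref{eq:sgd} with step size $1/(m'\lambda)$ separately on the first two parts. This gives $(\widehat u_1,\widehat\eta_1)$ and $(\widehat u_2,\widehat\eta_2)$. On the third part compute
\begin{equation}\label{eq:score}
S_\Phi=\frac1{m'}\sum_i\Big[\widehat\eta_1(X_i)\widehat\eta_2(X_i)-W_i\{\widehat\eta_1(\widetilde X_i)+\widehat\eta_2(\widetilde X_i)\}\Big]+\lambda\,\widehat u_1\T\widehat u_2 .
\end{equation}
With the median taken over blocks, select
\begin{equation}\label{eq:select}
\widehat\Phi\in\arg\min_{\Phi\in\cL}\ \max_{\Phi'\in\cL}\ \med(S_\Phi-S_{\Phi'}).
\end{equation}
Folds 1 and 2 select the maps for $w$ and $\mu$. Folds 3 and 4 give $\widehat w$ and $\widehat\mu$ through \eqref{eq:sgd}, with the selected maps and step size $1/(m\lambda)$. Fold 5 gives \eqref{eq:rule}. None of the fits involves $a$.

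\section{Theoretical analysis}\label{sec:theory}

The H\"older norm $\|r\|_{C^s}$ is the sum of the supremum norms of the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-H\"older constants of those of the highest order. Let $\phi$ be a known measurable map into $[-1,1]^q$, and let $\cZ$ be a collection of measurable maps into $[-1,1]^d$. For a link $g$, define
\[
\cF(g)=\big\{g[\phi\T\gamma+r(Z)]:\ \|\gamma\|_1\le L,\ \|r\|_{C^s}\le L,\ Z\in\cZ\big\}.
\]

\begin{assumption}[Regularity conditions]\label{a1}
We have $Y\in[0,1]$ and $w\le B$. The constants $B\ge3$, $L>0$, $q$, $d$ and $s>d/2$ are fixed and known. The link $g$ is real analytic on $\R$, with $g(0)=1/2$ and $g'(0)>0$.
\end{assumption}

\begin{assumption}[Specification of the nuisance models]\label{a2}
The distribution belongs to $\cP=\cP_w\cup\cP_\mu$, where $\cP_w$ requires $w\in\cF(\exp)$ and $\cP_\mu$ requires $\mu\in\cF(g)$.
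\end{assumption}

\begin{assumption}[Candidates for $Z$]\label{a3}
One of the following settings holds.
\begin{itemize}
\item[(F)] $\cZ$ is a finite list of fixed size.
\item[(I)] $p\ge d$ is fixed and $\cZ=\{x\mapsto U\T x/\sqrt p:\ U\in\R^{p\times d},\ U\T U=I\}$.
\item[(S)] $\cZ$ consists of all subvectors of $d$ coordinates, with $\binom pd\ge n$ and $p\le n^{O(1)}$.
\end{itemize}
\end{assumption}

\begin{remark}
The logistic and probit links satisfy Assumption~\ref{a1}. The nuisance function whose model is wrong is only bounded and measurable, and $P_1$ is arbitrary. The two nuisance functions may use different members of $\cZ$. Setting (I) is the dimension reduction used for semi-non-parametric imputation by \citet{chakrabortty2018}, and (S) is variable selection.
\end{remark}

All statements below are for sufficiently large $n$. The positive constants $c,C$ depend only on the quantities held fixed in the assumptions and in the statement concerned. Let $\nu$ be the uniform law on $[-1,1]^p$, and put
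\[
p_*=\min(p,\,2s+d),\qquad\rho_n=n^{-2s/(2s+p_*)} .
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
Let Assumptions~\ref{a1} and~\ref{a2} hold, in setting (I) with $p>2s$ or in setting (S). Every reusable rule satisfies the following.
\begin{itemize}
\item[(a)] For any $N$,
\[
\sup_{P\in\cP_w:\,P_0=\nu}\ \sup_{|a|\le1}\ \E|\hth(a)-\theta(a)|\ge c\rho_n .
\]
\item[(b)] If $N=O(n)$,
\[
\sup_{P\in\cP_\mu:\,P_1=\nu}\ \sup_{|a|\le1}\ \Pr\big\{|\hth(a)-\theta(a)|>c\rho_n/\sqrt{\log n}\big\}\ge c .
\]
\item[(c)] In setting (I), fix $t>0$. If $a$ is restricted to $\|a\|_{C^t}\le1$, the supremum in (a) is at least $c\,n^{-2t/p}\rho_n$.
\end{itemize}
\end{theorem}

Since $p_*>2s$, the rate $\rho_n$ is slower than $n^{-1/2}$ by a power of $n$. The proofs of (a) and (b) use only $\pm1$-valued $a$, so they apply to transfer regression coefficients. Part (b) shows that the loss is not caused by rare large errors. Part (c) shows that a polynomial loss persists for estimands of any fixed smoothness once $p$ is large enough.

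\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a3}, there are reusable rules for which $\sup_{P\in\cP}\sup_{|a|\le1}\E\{\hth(a)-\theta(a)\}^2$ is at most:
\begin{itemize}
\item[(a)] $C/n$ in setting (F) and in setting (I) with $p<2s$, and $C(\log n)^2/n$ in setting (I) with $p=2s$;
\item[(b)] $Cn^{-4s/(4s+d)}(\log n)^{1+q/2}$ in settings (I) and (S);
\item[(c)] $Cn^{-4s/(2s+p)}(\log n)^q$ in setting (I) with $p>2s$, if $P_1$ is known.
\end{itemize}
The rule in (b) is that of Section~\ref{sec:select}. On $\cP_w\cap\cP_\mu$, its mean squared error is at most $C/n$.
\end{theorem}

For comparison, we next allow the fit to depend on the estimand.

\begin{proposition}\label{prop:target}
Under Assumptions~\ref{a1}--\ref{a3}, for each $|a|\le1$ there is an estimator of $\theta(a)$ whose mean squared error on $\cP$ is at most $C/n$ in settings (F) and (I), and at most $C(\log n)/n$ in setting (S). The constant does not depend on $a$.
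\end{proposition}

No rule has worst-case risk below $cn^{-1/2}$, because $\cP$ contains the problem of estimating a Bernoulli mean near $1/2$. The main conclusion follows from Theorem~\ref{thm:lower}(a), Theorem~\ref{thm:upper}(b) and Proposition~\ref{prop:target}.

\begin{corollary}
Under Assumptions~\ref{a1} and~\ref{a2}, in setting (I) with $p\ge2s+d$ or in setting (S), and for any $N\ge n$,
\[
c\,n^{-2s/(4s+d)}\le\mathcal R_n\le C\,n^{-2s/(4s+d)}(\log n)^{(q+2)/4}.
\]
Over unrestricted rules, the minimax risk has order $n^{-1/2}$ in setting (I), and is within a factor $C\sqrt{\log n}$ of this in setting (S).
\end{corollary}

\begin{remark}
The exponent $2s/(4s+d)$ is that of minimax signal detection \citep{ingster2003}, for the following reason. A reusable fit must have small bias in all directions, so it must undersmooth along the right $Z$. A component at frequency $J$ can have size $J^{-s}$, and its direction cannot be found when $J^{-2s}\lesssim J^{d/2}/n$. The alternative is to undersmooth in all $p$ coordinates, at variance $J^p/n^2$. The better of these two options gives $\rho_n$. It improves on the bound $n^{-s/(2s+d)}$ that \eqref{eq:bias} gives from one rate-optimal nuisance fit.
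\end{remark}

\section{Discussion}\label{sec:disc}

\paragraph{Contribution and limitation.}
For $d/2<s<p/2$, a root-$n$ rule can have any two of three properties: it tolerates one wrong model, it learns the index, and it is reusable. Theorem~\ref{thm:upper}(a), the last claim of Theorem~\ref{thm:upper} and Proposition~\ref{prop:target} supply the three pairs. Theorem~\ref{thm:lower} excludes all three together.

These results concern rates. We prove no limit distribution, although the mean squared error bounds give conservative intervals by Chebyshev's inequality. The procedures are built for the proofs and have not been tested numerically. The sharp logarithmic factors and the case $s\le d/2$ remain open. So does the exact exponent for $2s<p<2s+d$ with unknown $P_1$. That range is empty when $d=1$ and $2s$ is an integer.

\paragraph{The $N\gg n$ scenario.}
Theorem~\ref{thm:lower}(a) fixes the target covariate law, so no amount of unlabeled target data removes the loss.

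\paragraph{Sharing fitted weights.}
An analyst who averages over a released file of weights and imputations is applying a reusable rule. In the settings of Theorem~\ref{thm:lower}, a root-$n$ guarantee for all later estimands therefore requires that the analyst can recalibrate.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section*{Appendix}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this section, norms and inner products of functions are those of $L_2(\nu)$. Outcomes are binary, and $y_i=2Y_i-1$. For a small constant $c_0\le1/2$, put
\[
J=\lceil n^{2/(2s+p_*)}\rceil,\qquad\varepsilon=c_0J^{-s}\asymp\rho_n,\qquad\tau=n\varepsilon^2 .
\]
Since $n\le J^{s+p_*/2}$ and $2s<p_*\le2s+d$,
\begin{equation}\label{eq:scales}
\tau\le c_0^2J^{d/2},\qquad n(1+\tau)\le2J^{p_*},\qquad J^{-p_*/2}=o(\varepsilon).
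\end{equation}

\subsection{A random function with a hidden index}

\begin{lemma}\label{lem:prior}
There are a random element $V$ and at most $CJ^d$ functions $\chi_l$, determined by $V$, with the following properties. Let $\xi_l$ be independent fair signs, independent of $V$, and let $\psi=\sum_l\xi_l\chi_l$.
\begin{itemize}
\item[(i)] The $\chi_l$ have disjoint supports, and $\|\chi_l\|^2\le CJ^{-d}$.
\item[(ii)] $\psi=f(Z)$ for some $Z\in\cZ$ and some $f$ with $|f|\le1/2$ and $\|f\|_{C^s}\le CJ^s$.
\item[(iii)] $\E\|\psi\|^2=c_1$ for a constant $c_1>0$. In setting (I), $\E\psi(x)^2=c_1$ for all $x$.
\item[(iv)] $\E\langle\psi,u\rangle^2\le CJ^{-p_*}\|u\|^2$ for all $u\in L_2(\nu)$.
\end{itemize}
\end{lemma}

\begin{proof}
In both settings $\chi$ will be a nonzero smooth function with compact support in $(0,1)^d$ and $|\chi|\le1/2$. Put $c_1=\int\chi^2$.

In setting (I), obtain $\chi$ by applying the Laplacian $p$ times to a nonzero smooth bump and rescaling. Its Fourier transform satisfies $|\widehat\chi(v)|^2\le C\min(1,|v|^{4p})$. Let $V=(U,\zeta)$, with $U$ Haar distributed and $\zeta$ independent and uniform on $[0,1]^d$. Put
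\[
\chi_l(x)=\chi(JU\T x/\sqrt p-l-\zeta),\qquad l\in\mathbb Z^d,\ \|l\|_\infty\le J+1 .
\]
The cube lies in a ball of radius $\sqrt p$, so each support has measure at most $CJ^{-d}$. This gives (i) and (ii), and averaging over $\zeta$ gives (iii). Averaging over $\xi$ and $\zeta$ also gives
\begin{align*}
\E\psi(x)\psi(x')&=(2\pi)^{-d}\int_{\R^d}|\widehat\chi(v)|^2\,\E e^{iJ(Uv)\T(x-x')/\sqrt p}\,dv\\
&=\int_{\R^p}F(y)e^{iJy\T(x-x')/\sqrt p}\,dy .
\end{align*}
Here we used that $Uv$ is uniform on the sphere of radius $|v|$. The density $F(y)$ is a constant times $|y|^{d-p}$ times the average of $|\widehat\chi|^2$ over the sphere of radius $|y|$ in $\R^d$. It is bounded by the choice of $\chi$. Plancherel's theorem yields
\[
\E\langle\psi,u\rangle^2=\int F(y)\Big|\int u(x)e^{iJy\T x/\sqrt p}\,d\nu(x)\Big|^2dy\le CJ^{-p}\|u\|^2 .
\]

In setting (S), let $\chi$ be a product of univariate bumps with integral zero. Let $V$ be a uniform subset of $d$ coordinates, and put $\chi_l(x)=\chi(Jx_V-l)$ for $l\in\{-J,\dots,J-1\}^d$. Properties (i)--(iii) are immediate. The functions belonging to distinct pairs $(V,l)$ are orthogonal. By Bessel's inequality, $\E\langle\psi,u\rangle^2\le CJ^{-d}\binom pd^{-1}\|u\|^2$. This gives (iv), because $\binom pd\ge n\ge cJ^{2s}$.
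\end{proof}

\begin{lemma}\label{lem:chaos}
Let $\psi,\psi'$ be built from fixed values $V,V'$ and independent signs. Let $R$ be their inner product, either with or without first subtracting their $\nu$-means. If $c_0$ is small enough, then
\[
\E e^{\tau R}\le2,\qquad\E\{R\sinh(\tau R)\}\le C\tau\,\E R^2 .
\]
\end{lemma}

\begin{proof}
Write $R=\xi\T H\xi'$. By Lemma~\ref{lem:prior}(i), and because centering is a contraction, $\|H\|_{\rm op}\le CJ^{-d}$. Hence $\E R^2=\|H\|_F^2\le CJ^{-d}$. Realize $\xi,\xi'$ as the signs of independent standard Gaussian vectors $G,G'$. Then $R$ is the conditional mean of $\widetilde R=(\pi/2)G\T HG'$ given the signs. Both $e^{\tau x}$ and $x\sinh(\tau x)$ are convex, so it suffices to bound their means at $\widetilde R$.

Let $s_j$ be the singular values of $(\pi/2)H$. By \eqref{eq:scales}, $\tau^2\sum s_j^2\le1/4$ for small $c_0$. Thus $\E e^{\tau\widetilde R}=\prod_j(1-\tau^2s_j^2)^{-1/2}\le2$. By symmetry, $\E\{\widetilde R\sinh(\tau\widetilde R)\}$ is the derivative of this product in $\tau$, which is at most $3\tau\sum s_j^2$.
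\end{proof}

In what follows we partition the cube into $D$ cells of equal volume. The function $\sigma$ equals $\sigma_j$ on cell $j$, where the $\sigma_j$ are fair signs, independent of each other and of $(V,\xi)$. The \emph{mixture} is the joint law obtained by drawing $(V,\xi,\sigma)$ and then the data. Under the \emph{reference law}, with expectation $\E_*$, all covariates are independent with law $\nu$ and the $y_i$ are independent fair signs. Any randomization of the rule is counted as data.

\subsection{Parts (a) and (c)}

Let $\psi^\circ=\psi-\int\psi\,d\nu$, so that $|\psi^\circ|\le1$. Consider the distributions
\[
P_0=\nu,\qquad dP_1=(1+\varepsilon\psi^\circ)\,d\nu,\qquad\mu=\frac{1+\sigma b}2,\qquad b=\frac{\psi^\circ}{2(1+\varepsilon\psi^\circ)} .
\]
Here $|b|\le1$ and $w\le2$. Moreover, $\log w=-\log(1+\varepsilon\psi^\circ)$ is a function of $Z$ with $C^s$ norm at most $Cc_0$. For small $c_0$, all these distributions lie in $\cP_w$.

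Let $\delta>0$ be a small constant, and take $D\asymp n^2$ with $D\ge n^2/\delta$. For (a), put $e\equiv1$. For (c), use cubical cells and let $e$ be, on each cell, a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$ and support in the interior. In both cases $\int e\,d\nu$ is a positive constant.

Let $\cE$ be the largest mean absolute error of the rule over these distributions and over all estimands $\sigma'e$, where $\sigma'$ is any sign pattern on the cells. We may assume $\cE<\infty$. It suffices to prove $\cE\ge c\varepsilon$. Indeed, (c) then follows from linearity and the bound $\|\sigma'e\|_{C^t}\le CD^{t/p}$.

\emph{Step 1: the rule is represented by a short vector.} Let $\ell_j=\hth(e\one_{\text{cell }j})$, so that $\hth(\sigma'e)=\sum_j\sigma_j'\ell_j$. Take $\sigma'$ to be an independent copy of $\sigma$. Then $\E|\theta(\sigma'e)|\le D^{-1/2}$. Khintchine's inequality gives, under the mixture,
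\[
\E|\ell|\le2\,\E|\hth(\sigma'e)|\le2\cE',\qquad\cE'=\cE+D^{-1/2}.
\]
Let $G$ be the event that $|\ell|\le\cE'/\delta$ and that the source points occupy distinct cells. It depends only on the data, and its probability is at least $1-3\delta$.

\emph{Step 2: the estimate of $\theta(\sigma e)$ is small on average.} The likelihood relative to the reference law is
\[
\prod_i\{1+\varepsilon\psi^\circ(X_i)\}\{1+\sigma(X_i)b(X_i)y_i\}.
\]
Let $j(i)$ be the cell of $X_i$. On $G$, the mean over $\sigma$ of $\sigma_j\prod_i\{1+\sigma(X_i)b(X_i)y_i\}$ is $b(X_i)y_i$ if $j=j(i)$, and zero if cell $j$ contains no source point. The denominator of $b(X_i)$ cancels the $i$th density factor. Therefore
\[
\E\{\hth(\sigma e)\one_G\}=\frac12\,\E_*\Big\{\one_G\sum_i\ell_{j(i)}y_iH_i\Big\},\qquad
H_i=\E_\psi\Big[\psi^\circ(X_i)\prod_{i'\ne i}\{1+\varepsilon\psi^\circ(X_{i'})\}\Big].
\]
Let $R$ be the inner product of two independent copies of $\psi^\circ$. It is symmetric, and $\E R^2\le CJ^{-p_*}$ by Lemma~\ref{lem:prior}(iv). The binomial expansion, Lemma~\ref{lem:chaos} and \eqref{eq:scales} give
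\[
\E_*H_i^2=\E\{R(1+\varepsilon^2R)^{n-1}\}\le\E\{R\sinh(\tau R)\}\le C\tau J^{-p_*}\le C/n .
\]
By the Cauchy--Schwarz inequality, $|\E\{\hth(\sigma e)\one_G\}|\le C\cE'/\delta$.

\emph{Step 3: the estimand is not small.} We have
\[
\theta(\sigma e)=\frac12\langle\sigma,e\rangle+\frac14\langle e,\psi^\circ\rangle-\frac\varepsilon4\int\frac{e\,(\psi^\circ)^2}{1+\varepsilon\psi^\circ}\,d\nu .
\]
The first two terms have mean absolute values at most $D^{-1/2}$ and $CJ^{-p_*/2}$. Both bounds are $o(\varepsilon)$. By Lemma~\ref{lem:prior}(iii) and (iv),
\[
\E\Big\{\one_G\int e\,(\psi^\circ)^2d\nu\Big\}\ge c_1\int e\,d\nu-3\delta-o(1).
\]
For small $\delta$ it follows that $\E\{\theta(\sigma e)\one_G\}\le-c\varepsilon$. On the other hand,
\[
\big|\E[\{\hth(\sigma e)-\theta(\sigma e)\}\one_G]\big|\le\cE .
\]
Together with Step 2, this gives $c\varepsilon\le\cE+C(\cE+D^{-1/2})/\delta$. Hence $\cE\ge c\varepsilon$. \qed

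\subsection{Part (b)}

Now consider the distributions
\[
P_1=\nu,\qquad\mu=\frac{1+\varepsilon\psi}2,\qquad dP_0=z^{-1}(1+\sigma\psi)\,d\nu,\qquad z=1+\langle\sigma,\psi\rangle .
\]
Here $w\le3$. Composing $\mu$ with the local inverse of $g$ near $1/2$ shows that these distributions lie in $\cP_\mu$ for small $c_0$. For each $n$ we take $D$ as large as needed. As $D\to\infty$, we have $z\to1$ and
\[
\theta(\sigma)=\tfrac12\langle\psi,1\rangle+\tfrac\varepsilon2\|\psi\|^2+o(1)
\]
in probability. The first term is $o_P(\varepsilon)$ by Lemma~\ref{lem:prior}(iv). Since $\|\psi\|^2\le1/4$ has mean $c_1$, it is at least $c_1/2$ with probability at least $2c_1$. Thus
\begin{equation}\label{eq:truth}
\Pr\{\theta(\sigma)\ge c_1\varepsilon/8\}\ge c_1 .
\end{equation}
Put $\delta=c_1/13$. Suppose that $\cE>0$ satisfies $\Pr\{|\hth(a)-\theta(a)|>\cE\}\le\delta$ for all these distributions, for all $D$, and for all $|a|\le1$. We show that $\cE\ge c\varepsilon/\sqrt{\log n}$, which proves (b).

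\emph{Step 1: a short vector.} Define $\ell$ as before, with $e\equiv1$. For independent signs $\sigma'$, the Paley--Zygmund inequality gives $|\sum_j\sigma_j'\ell_j|\ge|\ell|/2$ with conditional probability at least $3/16$. Also $\theta(\sigma')\to0$ in probability as $D\to\infty$. Hence $\Pr(|\ell|>4\cE)\le6\delta$. Let $G$ be the event that $|\ell|\le4\cE$ and that the target points occupy distinct cells. Let $G'=\{z^{-N}\le2\}$. For large $D$, $\Pr(G\cap G')\ge1-7\delta$.

\emph{Step 2: the source sample says little about $\psi$.} Let $\Lambda=\prod_i\{1+\varepsilon\psi(X_i)y_i\}$ and $\Lambda_V=\E_\xi\Lambda$. Let $I_V$ be the Kullback--Leibler divergence of the posterior of $\xi$, given $V$ and the source sample, from its prior. Under the mixture,
\[
\E\Lambda_V=\E_V\E_*\Lambda_V^2=\E(1+\varepsilon^2R)^n\le2,
\]
by Lemma~\ref{lem:chaos} with $V'=V$ and no centering. The mean of $I_V$ is a conditional mutual information. It is at most the mean divergence of the source sample from the reference law, so $\E I_V\le n\varepsilon^2=\tau$. The event $H=\{\Lambda_V\le1/\delta,\ I_V\le\tau/\delta\}$ therefore has probability at least $1-3\delta$.

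Given the source sample, define the positive semidefinite kernel
\[
\Gamma(x,x')=\E_{V,\xi}\{\one_H\Lambda\,\psi(x)\psi(x')\},\qquad\text{so that }\Gamma(x,x)\le1/\delta .
\]
For a unit vector $v$, $\E\exp\{(v\T\xi)^2/4\}\le\sqrt2$ under the prior. By the Donsker--Varadhan inequality, the posterior mean of $(v\T\xi)^2$ is at most $4(1+I_V)$. Lemma~\ref{lem:prior}(iv) and \eqref{eq:scales} then give
\begin{equation}\label{eq:kernel}
\iint\Gamma(x,x')u(x)u(x')\,d\nu\,d\nu\le C(1+\tau)\,\E_V\sum_l\langle\chi_l,u\rangle^2\le\frac Cn\|u\|^2 .
\end{equation}

We use the following inequality of \citet{rudelson1999}. For vectors $v_1,\dots,v_N$ in a Hilbert space, $N\ge2$, and independent fair signs $\epsilon_j$,
\[
\E\Big\|\sum_j\epsilon_jv_j\otimes v_j\Big\|_{\rm op}\le C\sqrt{\log N}\,\max_j\|v_j\|\,\Big\|\sum_jv_j\otimes v_j\Big\|_{\rm op}^{1/2}.
\]
Take $v_j=(\one_H\Lambda)^{1/2}\psi(X_j^0)$, viewed as square integrable functions of $(V,\xi)$. Under the reference law they are independent and identically distributed given the source sample. Their Gram matrix is $\mathbf\Gamma=\{\Gamma(X_j^0,X_{j'}^0)\}_{j,j'}$, and \eqref{eq:kernel} says that the conditional mean of $v_j\otimes v_j$ has operator norm at most $C/n$. Symmetrization gives
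\[
\E_*\|\mathbf\Gamma\|_{\rm op}\le CN/n+C\big(\log N\cdot\E_*\|\mathbf\Gamma\|_{\rm op}\big)^{1/2}.
\]
Since $N=O(n)$, we obtain $\E_*\|\mathbf\Gamma\|_{\rm op}\le C\log n$.

\emph{Step 3: conclusion.} Let $t_j$ be the coordinate of $\ell$ for the cell of $X_j^0$. On $G$,
\[
\E_\sigma\Big[\hth(\sigma)^2\prod_j\{1+\sigma(X_j^0)\psi(X_j^0)\}\Big]\le|\ell|^2+\Big\{\sum_jt_j\psi(X_j^0)\Big\}^2 .
\]
The full likelihood is the product above times $\Lambda z^{-N}$. Multiplying by $2\one_H\Lambda$ and averaging yields
\[
\E\{\hth(\sigma)^2\one_{G\cap G'\cap H}\}\le32\cE^2\big(\delta^{-1}+\E_*\|\mathbf\Gamma\|_{\rm op}\big)\le C\cE^2\log n .
\]
By Markov's inequality, $|\hth(\sigma)|\le C\cE\sqrt{\log n}$ with probability at least $1-11\delta$. Hence $|\theta(\sigma)|\le C\cE\sqrt{\log n}$ with probability at least $1-12\delta>1-c_1$. Comparison with \eqref{eq:truth} completes the proof. \qed

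\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{lemma}[Feature maps]\label{lem:features}
Fix a real analytic function $g$ on $\R$, a bound $L$ and a dimension $d'$. For each power of two $J\ge2$ there is a feature map $\Phi$ on $[-1,1]^q\times[-1,1]^{d'}$, of dimension at most $CJ^{d'}(\log J)^q$, with the following property. Whenever $\|\gamma\|_1\le L$ and $\|r\|_{C^s}\le L$, some vector $v$ satisfies
\[
\sup_{t,z}|g\{t\T\gamma+r(z)\}-v\T\Phi(t,z)|\le CJ^{-s},\qquad|v|\le C\sum_{j=0}^{\log_2J}2^{j(d'/2-s)} .
\]
\end{lemma}

\begin{proof}
Expand $g(t\T\gamma+u)=\sum_\alpha c_\alpha(u)T_\alpha(t)$ in tensor Chebyshev polynomials. For $|u|\le L$ and $i\le\lceil s\rceil$, the function $t\mapsto g^{(i)}(t\T\gamma+u)$ is holomorphic and uniformly bounded on a fixed product of Bernstein ellipses. Hence $|c_\alpha^{(i)}(u)|\le C\varsigma^{\|\alpha\|_1}$ for some $\varsigma<1$. Keeping only $\|\alpha\|_1\le C\log J$ costs at most $CJ^{-s}$.

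The periodic function $\vartheta\mapsto c_\alpha\{r(\cos\vartheta_1,\dots,\cos\vartheta_{d'})\}$ has $C^s$ norm at most $C\varsigma^{\|\alpha\|_1}$. By Jackson's theorem \citep{timan1963}, it is uniformly within $C\varsigma^{\|\alpha\|_1}2^{-js}$ of a trigonometric polynomial $P_{\alpha,j}$ of degree at most $2^j$ in each variable. Put $P_{\alpha,-1}=0$.

Let $E_j(\vartheta)$ be the real orthonormal trigonometric basis of that degree. Its squared Euclidean length is the constant $n_j=(2^{j+1}+1)^{d'}$. By Parseval's identity, the coefficient vector of $P_{\alpha,j}-P_{\alpha,j-1}$ has length at most $C\varsigma^{\|\alpha\|_1}2^{-js}$.

For the retained $\alpha$ and $2^j\le J$, let $\pi_{\alpha,j}$ be probabilities proportional to $\varsigma^{\|\alpha\|_1}2^{j(d'/2-s)}$. Let $\Phi$ have the blocks $(\pi_{\alpha,j}/n_j)^{1/2}T_\alpha(t)E_j(\arccos z)$. Then $|\Phi|\le1$. The approximant $\sum_\alpha T_\alpha P_{\alpha,\log_2J}$ equals $v\T\Phi$ for a vector with
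\[
|v|^2\le C\sum_{\alpha,j}\frac{\varsigma^{2\|\alpha\|_1}2^{j(d'-2s)}}{\pi_{\alpha,j}}=C\Big(\sum_{\alpha,j}\varsigma^{\|\alpha\|_1}2^{j(d'/2-s)}\Big)^2 .\qedhere
\]
\end{proof}

For a nuisance function $\eta$, a feature map $\Phi$ and $\lambda>0$, define
\[
Q(v)=\|\eta-v\T\Phi\|^2+\lambda|v|^2,\qquad\Delta=\min_vQ(v),\qquad M=1+\Delta/\lambda .
\]
Let $\Sigma=\int\Phi\Phi\T dP_1$ and $\Sigma_\lambda=\Sigma+\lambda I$. The minimizer $v_*$ satisfies
\[
\Sigma_\lambda v_*=\int\eta\Phi\,dP_1,\qquad\lambda|v_*|^2\le\Delta,\qquad Q(v)=\Delta+(v-v_*)\T\Sigma_\lambda(v-v_*).
\]
The next two lemmas use no model for $\eta$.

\begin{lemma}[The recursion]\label{lem:sgd}
Let $\Phi$ have dimension at most $k$, let $\kappa\le1/4$, and let $\lambda=1/(m\kappa)$. With $\bar u=\E\widehat u$ and $C$ depending only on $B$, the fit \eqref{eq:sgd} satisfies:
\begin{itemize}
\item[(i)] $Q(\bar u)\le5\Delta$;
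\item[(ii)] $\Cov(\widehat u)\preceq(CM/m)\Sigma_\lambda^{-1}$ and $\sup_x\E\widehat\eta(x)^2\le CM$;
\item[(iii)] $\E\langle b,\widehat\eta-\eta\rangle^2\le C\|b\|^2(\Delta+M/m)$ for every fixed $b\in L_2(P_1)$;
\item[(iv)] $\E\|\widehat\eta-\eta\|^2\le C\min(1,\ \Delta+Mk/m)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $A=I-\kappa\Sigma$ and $G_t=\kappa\sum_{j<t}A^j$. The recursion reads
\[
u_t=Au_{t-1}+\kappa\Sigma_\lambda v_*+\kappa\zeta_t,
\]
where the $\zeta_t$ are martingale differences. Thus $\E u_t=G_t\Sigma_\lambda v_*$. At an eigenvalue $x\in[0,1]$ of $\Sigma$ and for $t\le m$, the eigenvalue of $G_t$ is at most $\min(1/x,1/\lambda)\le2/(x+\lambda)$. In particular, $|\E u_t|^2\le4\Delta/\lambda$.

(i) Let $\bar G(x)$ be the corresponding eigenvalue of $m^{-1}\sum_{t\le m}G_t$. Both $\lambda\bar G(x)$ and $1-x\bar G(x)=m^{-1}\sum_{t\le m}(1-\kappa x)^t$ lie in $[0,2\lambda/(x+\lambda)]$. Hence $(x+\lambda)\{(x+\lambda)\bar G(x)-1\}^2\le4\lambda$. It follows that $Q(\bar u)\le\Delta+4\lambda|v_*|^2\le5\Delta$.

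(ii) Let $V=\max_{t\le m}\sup_x\E\{u_t\T\Phi(x)\}^2$, which is finite. Since $X_t$ is independent of $u_{t-1}$ and $w\le B$,
\[
\Cov(\zeta_t)\preceq2(B+V)\Sigma .
\]
Therefore $\Cov(u_t)\preceq2(B+V)\kappa^2\sum_{j<t}A^{2j}\Sigma\preceq2\kappa(B+V)I$. This gives $V\le4\Delta/\lambda+(B+V)/2$, so $V\le CM$. Jensen's inequality gives the pointwise bound. The covariance bound follows from
\[
\widehat u-\bar u=\frac1m\sum_{j=1}^mG_{m-j+1}\zeta_j,\qquad G_t\Sigma G_t\preceq4\Sigma_\lambda^{-1}.
\]

(iii) The squared bias is at most $5\Delta\|b\|^2$ by (i). For $h=\int b\Phi\,dP_1$,
\[
h\T\Sigma_\lambda^{-1}h=\sup_v\{2\langle b,v\T\Phi\rangle-\|v\T\Phi\|^2-\lambda|v|^2\}\le\|b\|^2 .
\]
So (ii) bounds the variance by $CM\|b\|^2/m$.

(iv) The second bound follows from (i), (ii) and $\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})\le k$. For the first, write $f_t=u_t\T\Phi$. Expanding the square in \eqref{eq:sgd},
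\begin{align*}
\E|u_t|^2-\E|u_{t-1}|^2&\le2\kappa\E\{\langle\eta,f_{t-1}\rangle-\|f_{t-1}\|^2\}+2\kappa^2(1+\E\|f_{t-1}\|^2)\\
&\le\kappa(B^2+1)-(\kappa/2)\E\|f_{t-1}\|^2 .
\end{align*}
Sum over $t\le m+1$, using one fictitious extra observation. This gives $\sum_{t\le m}\E\|f_t\|^2\le Cm$, and so $\E\|\widehat\eta\|^2\le C$.
\end{proof}

\begin{lemma}[Selection]\label{lem:select}
If $C_1$ is large enough, the choice \eqref{eq:select} satisfies
\[
\E\Delta_{\widehat\Phi}\le C\Big(\min_{\Phi\in\cL}\Delta_\Phi+\lambda\Big).
\]
\end{lemma}

\begin{proof}
Fix a block and a map $\Phi$. Let $S_0$ be the average of $\eta(X)^2-2W\eta(\widetilde X)$ over the third part. It does not depend on $\Phi$. With $e_i=\widehat\eta_i-\eta$, the difference $S_\Phi-S_0$ equals $\lambda\widehat u_1\T\widehat u_2$ plus the average of
\begin{equation}\label{eq:summand}
\{e_1e_2+\eta(e_1+e_2)\}(X)-W(e_1+e_2)(\widetilde X).
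\end{equation}
Put $\delta_i=\widehat u_i-\bar u$. Given the two fits, the mean of $S_\Phi-S_0$ is
\[
\langle e_1,e_2\rangle+\lambda\widehat u_1\T\widehat u_2=Q(\bar u)+(\bar u-v_*)\T\Sigma_\lambda(\delta_1+\delta_2)+\delta_1\T\Sigma_\lambda\delta_2 .
\]
By Lemma~\ref{lem:sgd}(i) and (ii), this has mean $Q(\bar u)\in[\Delta,5\Delta]$ and variance at most $C(M\Delta/m'+M^2k/m'^2)$.

By independence of the fits, $\E\|e_1e_2\|^2\le CM\,\E\|e_1\|^2$. So Lemma~\ref{lem:sgd}(iv) bounds the second moment of \eqref{eq:summand} by $CM(\Delta+Mk/m')$. Since $M/m'=(\lambda+\Delta)/(C_1\sqrt k)$, we obtain
\[
\Var(S_\Phi-S_0)\le C(M\Delta/m'+M^2k/m'^2)\le(C/C_1)(\lambda+\Delta)^2 .
\]
For large $C_1$, Chebyshev's inequality shows that, with probability at least $0.9$,
\begin{equation}\label{eq:good}
(\Delta_\Phi-\lambda)/2\le S_\Phi-S_0\le6(\Delta_\Phi+\lambda).
\end{equation}

By Hoeffding's inequality, with probability at least $1-|\cL|e^{-0.045K}\ge1-1/n$, every $\Phi$ satisfies \eqref{eq:good} on more than three quarters of the blocks. Any two maps then satisfy it together on a majority of blocks. Let $\Phi_*$ attain $\Delta_*=\min_\Phi\Delta_\Phi$. On this event,
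\begin{align*}
\frac{\Delta_{\widehat\Phi}-\lambda}2-6(\Delta_*+\lambda)&\le\med(S_{\widehat\Phi}-S_{\Phi_*})\\
&\le\max_{\Phi'}\med(S_{\Phi_*}-S_{\Phi'})\le6(\Delta_*+\lambda)+\frac\lambda2 .
\end{align*}
Off this event, $\Delta_{\widehat\Phi}\le B^2$. The claim follows because $\lambda\ge1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the two feature maps. Let $\eta$ be a correctly specified nuisance function, with quantities $\Delta$ and $M$, and let $\eta'$ be the other one. Given the fits, the variance of \eqref{eq:rule} is at most
\[
(C/m)(\|\widehat w\|^2+\|\widehat\mu\|^2+\|\widehat w\widehat\mu\|^2).
\]
By independence of the fits and Lemma~\ref{lem:sgd}(ii) and (iv), its mean is at most $CM/m$. To bound \eqref{eq:bias}, apply Lemma~\ref{lem:sgd}(iii) conditionally on $\widehat\eta'$, with $b=a(\widehat\eta'-\eta')$. For every $|a|\le1$, this gives
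\begin{equation}\label{eq:oracle}
\E\{\hth(a)-\theta(a)\}^2\le C\big(M/m+\Delta\,\E\|\widehat\eta'-\eta'\|^2\big)\le C(1/n+\Delta).
\end{equation}
The last step uses $M/m=1/m+\kappa\Delta$. Below, Lemma~\ref{lem:features} is applied with the link $\exp$ for $w$ and the link $g$ for $\mu$.

(a) Use no selection and take $\kappa=1/4$, so that $\lambda\asymp1/n$. In setting (F), concatenate the maps $\Phi\{\phi(x),Z(x)\}$ over $Z\in\cZ$, with $J\asymp n$, and divide by $|\cZ|^{1/2}$. Since $s>d/2$, we get $\Delta\le C/n$.

In setting (I), the function $x\mapsto r(U\T x/\sqrt p)$ has bounded $C^s$ norm. Use $\Phi\{\phi(x),x\}$ with $d'=p$ and $J\asymp n^{1/p}$. Then $\Delta\le C/n$ for $p<2s$, and $\Delta\le C(\log n)^2/n$ for $p=2s$. Now apply \eqref{eq:oracle}.

(b) Take $J\asymp n^{2/(4s+d)}$ and $k\asymp J^d(\log n)^q$. The library consists of the maps $\Phi\{\phi(x),Z(x)\}$. In setting (S), $Z$ ranges over $\cZ$. In setting (I), $U$ ranges over a $1/n$-net of polynomial size. Replacing $U$ by its nearest net point changes $\eta$ by at most $Cn^{-1/2}$, because $s>1/2$. In both cases $\log|\cL|\le C\log n$, and so
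\[
\lambda\asymp n^{-4s/(4s+d)}(\log n)^{1+q/2},\qquad\min_\Phi\Delta_\Phi\le C(J^{-2s}+n^{-1}+\lambda)\le C\lambda .
\]
Lemma~\ref{lem:select} gives $\E\Delta\le C\lambda$, and \eqref{eq:oracle} proves (b).

If both models are correct, then $\E\Delta\le C\lambda$ and $\E M\le C$ hold for both nuisance functions. The two selections are independent. The first inequality in \eqref{eq:oracle} and Lemma~\ref{lem:sgd}(iv) bound the mean squared error by $C\{1/n+\lambda(\lambda+k/n)\}$. Up to logarithms, the second term is at most $n^{-2+3d/(4s+d)}$. This is $o(1/n)$ because $s>d/2$.

(c) Take $J\asymp n^{2/(2s+p)}$. For each $\eta$, let $f_1,\dots,f_k$ be an $L_2(P_1)$-orthonormal basis for the span of the coordinates of $\Phi\{\phi(x),x\}$. Then $k\le CJ^p(\log n)^q$. On separate folds, compute
\[
\widehat\eta=\sum_{l=1}^k\Big\{\frac1m\sum_iW_if_l(\widetilde X_i)\Big\}f_l .
\]
Its mean $\bar\eta$ is the projection of $\eta$ on this span, and its coefficient vector has covariance at most $(B/m)I$. In \eqref{eq:rule}, replace the sample mean of $a\widehat w\widehat\mu$ by $\int a\widehat w\widehat\mu\,dP_1$. The rule remains reusable and \eqref{eq:bias} still holds. Its conditional variance has mean at most $C(1+k/m)/m$.

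In \eqref{eq:bias}, write each error as $(\bar\eta-\eta)+(\widehat\eta-\bar\eta)$. The deterministic product is at most $CJ^{-s}$ in absolute value, since one model is correct. The two mixed terms have second moment at most $C/m$. The remaining term has second moment at most $Ck/m^2$. The mean squared error is thus at most $C(J^{-2s}+1/n+k/n^2)$, as claimed.
\end{proof}

\section{Proof of Proposition \ref{prop:target}}

We calibrate sequentially against both models. The argument follows \citet{blackwell1956}, with an exponential potential as in \citet{gupta2022}, and adds chaining.

\emph{The estimator.} At step $t\le n$, using only earlier triples, we choose for each $x$ a law for a pair $(\omega,\upsilon)\in\{0,B\}\times\{0,1\}$. Write $\E_{t,x}$ for its expectation. Let $w_t(x)$, $\mu_t(x)$ and $\pi_t(x)$ be the means of $\omega$, $\upsilon$ and $\omega\upsilon$. The estimator is $n^{-1}\sum_tD_t$, where
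\[
D_t=\{a(w_tY_t-\pi_t)\}(X_t)+(a\mu_t)(X_t^0).
\]
For a scalar $\alpha$ and a bounded function $f$, define the observable quantities
\begin{align*}
A_t(\alpha,f)&=[a\{\alpha(w_tY_t-\pi_t)+f(\mu_t-Y_t)\}](X_t),\\
A_t'(\alpha,f)&=\{a(fw_t-\alpha\pi_t)\}(X_t)+\{a(\alpha\mu_t-f)\}(X_t^0).
\end{align*}
They are linear in $(\alpha,f)$. Given the past, their means are
\[
\int a\,\E_{t,x}\{(\alpha\omega-f)(\mu-\upsilon)\}\,dP_1
\qquad\text{and}\qquad
\int a\,\E_{t,x}\{(\omega-w)(f-\alpha\upsilon)\}\,dP_1 .
\]
In particular, $A_t(1,w)$, $A_t'(1,\mu)$ and $D_t-\theta(a)$ have the same conditional mean.

\emph{One step.} Given $(\alpha,f,\alpha',f')$, we claim that the laws can be chosen so that $A_t(\alpha,f)+A_t'(\alpha',f')$ has nonpositive conditional mean for all $P_1$, $w$ and $\mu$. At each $x$, consider the game with payoff
\[
a(x)\big[\{\alpha\omega-f(x)\}(\mu-\upsilon)+(\omega-w)\{f'(x)-\alpha'\upsilon\}\big],
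\]
in which an opponent chooses $(w,\mu)\in\{0,B\}\times\{0,1\}$. Against any mixed strategy of the opponent, independent $\omega$ and $\upsilon$ with the same means give payoff zero. By the minimax theorem, some law has nonpositive payoff at all four corners. The payoff is affine in $(w,\mu)$, so it is nonpositive on $[0,B]\times[0,1]$. We take the law of least Euclidean norm with this property, which is a measurable choice.

\emph{The tests.} For $0\le j\le\lceil\log_2\sqrt n\rceil$, take minimal $2^{-j}$-nets of $\cF(\exp)$ and $\cF(g)$ in supremum norm. Let $f_j$ be a nearest net point to $f$. The tests of level $0$ are $\pm A_t(1,f_0)$, and those of level $j\ge1$ are $\pm A_t\{0,2^j(f_j-f_{j-1})\}$, for $f\in\cF(\exp)$. We include the same tests with $A_t'$, for $f\in\cF(g)$. All tests are bounded by a constant $C_0$.

A $C^s$ ball on $[-1,1]^d$ has $\epsilon$-entropy at most $C\epsilon^{-d/s}$ in supremum norm \citep[Theorem 2.7.1]{vdv1996}. Hence level $j$ has at most $e^{H_j}$ tests. Here $H_j=C2^{jd/s}$ in settings (F) and (I), and $H_j=C(2^{jd/s}+\log n)$ in setting (S).

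\emph{The potential.} For a test $T=(T_t)$ of level $j$, put $\epsilon_T=(H_j/n)^{1/2}$ and $p_T=2^{-j-1}e^{-H_j}$. Since $s>d/2$, we have $C_0\epsilon_T\le1/2$ for large $n$. Define
\[
\Psi_t=\sum_Tq_{T,t},\qquad q_{T,t}=p_T\exp\Big(\epsilon_T\sum_{i\le t}T_i-C_0^2\epsilon_T^2t\Big).
\]
The inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ gives
\[
\Psi_t\le\Psi_{t-1}+\sum_Tq_{T,t-1}\epsilon_TT_t .
\]
The last sum has the form $A_t(\alpha,f)+A_t'(\alpha',f')$, with arguments determined by the past. We choose the laws at step $t$ to make its conditional mean nonpositive. Then $\E\Psi_n\le\Psi_0\le1$, and so $\E(\log_+\Psi_n)^2\le C$. Since $q_{T,n}\le\Psi_n$ and both signs are included, every test of level $j$ satisfies
\[
\Big|\sum_{t\le n}T_t\Big|\le C\sqrt{nH_j}\,(1+\log_+\Psi_n).
\]

If $w\in\cF(\exp)$, summing along its chain of net points gives
\[
\Big|\sum_{t\le n}A_t(1,w)\Big|\le C\sqrt n\,(1+\log_+\Psi_n)\sum_j2^{-j}\sqrt{H_j}+C\sqrt n .
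\]
The series is at most $C$ in settings (F) and (I), and at most $C\sqrt{\log n}$ in setting (S). Finally, $D_t-\theta(a)-A_t(1,w)$ is a bounded martingale difference, so its average has second moment at most $C/n$. This proves the bound on $\cP_w$. On $\cP_\mu$, use $A_t'(1,\mu)$ in place of $A_t(1,w)$. \qed

\end{document}
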